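# An Exact SMT Backend for Compositional Symbolic Execution over Linear Memory: Unchecked Functions and Implication-Free Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Compositional symbolic execution (CSE) relies on an SMT solver to answer questions about symbolic states. Tamil Kumaran, Lööw and Gardner recently proved an SMT-LIB encoding of these questions sound, under the unchecked assumption that every logical function terminates without error when its precondition holds. We remove this assumption and strengthen soundness to exactness. Our results cover arbitrary logical functions and data types, the linear memory model, and folded predicates with implication-free bodies. We give: (1) a linear-size query, with one quantified integer variable, that expresses state satisfiability or failure of entailment exactly; (2) decidable quantifier-free stages of this query that recognise every satisfiable state, at a stage equal to the number of distinct calls that a witness needs; (3) a proof that the stages find every first-order refutation from the recursion axioms, guarded by a domain predicate, with no termination hypothesis; and (4) an exact reduction of the removed assumption itself to SMT queries. We also show that the quantifier and the restriction on implications cannot be dropped from these results. The proofs are not mechanised.

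## 1 Introduction

Compositional symbolic execution (CSE) analyses a program one function at a time, using separation-logic specifications. It serves both over-approximate (OX) verification and under-approximate (UX) bug-finding. In the *frontend* of a CSE tool, users define algebraic data types (ADTs), logical functions and predicates. The *backend* asks an SMT solver whether a symbolic state built from these definitions is satisfiable, and whether it entails an expression.

Tamil Kumaran, Lööw and Gardner [1], henceforth TLG, verify such a backend in Rocq. Their central result, *Satisfiability Check Soundness*, concerns an expression $e$ and a typing environment $T$:

$$
\begin{aligned}
\text{(OX)}\quad & [\![e]\!]_\theta=\mathsf{true}\ \wedge\ \theta\models T \ \Rightarrow\ \mathrm{isSat}_T(e)\in\{\mathsf{sat},\mathsf{unknown}\},\\
\text{(UX)}\quad & \mathrm{isSat}_T(e)=\mathsf{sat}\ \Rightarrow\ \exists\theta.\ [\![e]\!]_\theta=\mathsf{true}\ \wedge\ \theta\models T.
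\end{aligned}
$$

Their *State Check Soundness* theorem lifts this to states and entailments. These theorems leave one gap in their hypotheses (Sec. 1.1) and another in their conclusions (Sec. 1.2). We address both with one encoding (Sec. 1.3).

### 1.1 Validity Gap

TLG assume that the context of logical functions is *valid*: every precondition terminates and, where it is true, the body returns a value of the declared type. They also assume that the definitions are consistently typed and that every ADT is well founded.

As they explain, their encoding needs validity. With precondition $\mathsf{true}$, the definition $f(n)=f(n)$ lets a solver satisfy $f(0)=1$, which breaks UX soundness. The definition $g(n)=g(n)+1$ makes every query unsatisfiable, which breaks OX soundness. TLG leave the checking of validity open. No algorithm can recognise all valid contexts and only those (Theorem 6.2), so any checker will exclude some correct definitions.

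*Previous work.* Procedures for satisfiability modulo recursive functions assume termination [2] or a related admissibility condition [3]. Proof assistants handle divergence with domain predicates [4, 5, 6]. We adopt the domain-predicate axioms and determine which of their instances a solver needs.

### 1.2 Completeness Gap

The OX clause allows the answer $\mathsf{unknown}$ on every input. TLG's queries contain recursive, quantified constraints that describe which solver values represent source values, and a compliant solver need not decide them.

Some answers are also lost before the solver is called. The encoder is partial. Folded predicates are ignored in OX mode and force $\mathsf{unknown}$ in UX mode. The entailment check reads only the path condition and the typing environment, so it misses that two cells have different addresses.

*Previous work.* Unfolding finds all models of formulas over terminating functions [2]. On the refutation side, the completeness theorem of Murali et al. [7] is stated for *provably acyclic* definitions. They show that, for their axioms, termination alone is not enough.

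### 1.3 Contributions

We treat finite but otherwise arbitrary contexts of ADTs and logical functions. Memory is linear, and predicates may be mutually recursive but contain no implication. Let $n$ be the total size of a state, an expression and these definitions.

**Exact encoding (Secs. 4 and 5).** We construct a formula $\mathit{Init}\wedge\forall i\ge0.\ \mathit{Row}(i)$ of size $O(n)$ that is satisfiable exactly when the state does not entail the expression. State and expression satisfiability are special cases. Both $\mathit{Init}$ and $\mathit{Row}$ are quantifier-free, over linear integer arithmetic, one datatype and uninterpreted functions.

**Complete checks (Sec. 5.5).** The first $k$ rows form a decidable query of size $O(kn)$. The resulting check has three properties:

1. It is OX and UX sound for every $k$, with none of TLG's three assumptions.
2. It answers $\mathsf{sat}$ on a satisfiable state as soon as $k$ reaches the number of distinct calls needed to check some witness.
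3. It answers $\mathsf{unsat}$ for some $k$ exactly when the problem has a first-order refutation from the guarded recursion axioms.

**Context validity (Sec. 5.6).** A context is valid exactly when one such query per function is unsatisfiable.

**Size and limits (Sec. 6).** Our rows can be exponentially fewer than the instances needed when definitions are unfolded at call terms. We also show which of the remaining restrictions are unavoidable, and extend exactness, without the completeness properties, to stratified implications.

Unlike TLG, we provide neither a mechanisation nor an implementation, and we make no claim about solver running times.

## 2 Overview

**One problem.** A state is satisfiable exactly when it does not entail $\mathsf{false}$. It therefore suffices to encode the existence of a counter-model to an entailment.

**Frontend.** We compile this problem into a deterministic program that reads its guesses from an *oracle*. The oracle supplies the values of variables, the existential witnesses and the chosen disjuncts. It also assigns an *owner* to each address, and each points-to assertion checks that it owns its address. This enforces separation without representing heaps.

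For example, take the usual list predicate and the state $\mathit{list}(x,\alpha)*\mathit{list}(x,\beta)$ with path condition $x\ne\mathsf{nil}$. Both instances must choose the non-empty case, so both must own $x$, which is impossible.

**Backend.** The query describes a breadth-first traversal of the calls that the program makes. Row $i$ asserts the recursion axioms at the $i$-th call and appends its new callees to a queue. Untaken branches and repeated calls occupy no rows.

Two lemmas carry the proof. Both concern a set of arguments that is closed under calls and on which the axioms hold. Over the standard integers, a model must follow the operational semantics on such a set. Over any model of the background theory, the axioms can be made true everywhere without changing anything on the set.

## 3 Background: CSE Theory and Target Logic

We recall the definitions that we need from [1], and then fix the target logic.

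### 3.1 Expressions and Logical Functions

Values are $\mathsf{nil}$, Booleans, naturals, positive rationals, strings, lists of values, and well-typed constructor terms. Types are the corresponding base types, list types, ADT names, and the type $\mathsf{Val}$ of all values. A type that mentions an undeclared ADT is empty. A logical interpretation $\theta$ is a finite partial map from variables to values.

Evaluation $[\![e]\!]_\theta$ returns a value, returns the error $\mathsf{err}$, or diverges. We group the expression forms as follows:

$$e ::= x \mid o(\vec e)\mid e\,?\,e:e\mid \mathsf{match}\ e:\delta\ \mathsf{with}\ (p_i\to e_i)_i\mid f(\vec e).$$

- A variable outside the domain of $\theta$ returns $\mathsf{err}$.
- An operation $o$ evaluates its operands from left to right and applies a total computable function to their results, errors included. The operations are literals, list formation, constructors, testers, type tests $e\in\tau$, and a fixed finite set of built-ins. Type tests and testers return $\mathsf{false}$ on $\mathsf{err}$.
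- A conditional or match evaluates only the selected branch. It returns $\mathsf{err}$ if the scrutinee does not have the required type or no pattern applies.
- A logical function has the form $f(\vec x:\vec\tau):\tau=e_f\ \mathbf{when}\ \mathit{pre}_f$, with free variables among $\vec x$. A call evaluates its arguments, checks their types, checks that $\mathit{pre}_f$ is true, evaluates $e_f$, and checks the type of the result. A failed check returns $\mathsf{err}$, as does an undeclared function or a wrong arity.

Divergence of any subevaluation propagates. A short-circuiting built-in can be treated like the conditional throughout.

A context is *valid* if the following holds for every $f$ and all $\vec v\in\vec\tau$. The precondition terminates at $\vec v$ and, if it returns $\mathsf{true}$, the body returns a value in $\tau$. We do not assume validity.

### 3.2 Assertions and Symbolic States

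Heaps are finite partial maps from naturals to values. A predicate is defined by $p(\vec x)=P$, where $P$ has free variables among $\vec x$ and

$$P,Q ::= e\mid \mathsf{emp}\mid\mathsf{True}\mid e\mapsto e\mid P*Q\mid P\vee Q\mid\exists x.P\mid p(\vec e).$$

Satisfaction $\theta,h\models P$ is the usual inductive relation, so it holds exactly when it has a finite derivation. The assertion $e$ requires $[\![e]\!]_\theta=\mathsf{true}$ and an empty heap, while $\mathsf{True}$ accepts any heap. The arguments of a predicate must evaluate to values. TLG also allow $P\Rightarrow Q$, which we consider in Sec. 6.2.

A symbolic state $\sigma$ consists of a store, a finite collection of cells $e\mapsto e'$, a multiset of folded predicates $p(\vec e)$, a path condition $\pi$, and a typing environment $T$. We say that $\sigma$ *admits* $\theta$ if $\theta$ and some concrete state model $\sigma$.

Let $P_\sigma$ be the separating conjunction of:

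- the path condition $\pi$;
- the tests $x\in\tau$ for $x:\tau\in T$;
- the tests $e\in\mathsf{Val}$ for the expressions $e$ in the store;
- the cells and the folded predicates.

By the definition of state satisfaction in [1], $\sigma$ admits $\theta$ if and only if $\theta,h\models P_\sigma$ for some $h$.

We write $\mathrm{SAT}(\sigma)$ if $\sigma$ admits some $\theta$. A *counter-model* of $(\sigma,e)$ is an admitted $\theta$ under which $e$ does not return $\mathsf{true}$, possibly because it diverges. We write $\sigma\models e$ if there is no counter-model.

A *problem* is a pair $(\sigma,e)$ together with finite contexts of ADTs, functions and predicates as above. Its size is its number of syntax nodes. Names and numerals count as one, and a string counts as its length.

### 3.3 Target Logic

Let $\mathcal B$ be the structure consisting of the Booleans, the integers with linear arithmetic, and the datatype

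$$D ::= \mathsf{num}(\mathsf{Int})\mid\mathsf{pair}(D,D).$$

We use selectors only in guarded form, returning $0$ or $\mathsf{num}(0)$ on the wrong constructor. The underspecification of selectors in SMT-LIB then plays no role. We omit $\mathsf{num}$ when it is clear, and write $\langle d_1,\dots,d_r\rangle$ for nested pairs ending in $\mathsf{num}(0)$.

The *target logic* is first-order logic over $\mathcal B$ with additional uninterpreted functions. Satisfiability of its quantifier-free formulas is decidable [8, 9]. The size of a formula counts shared subterms once, as SMT-LIB's `let` permits.

A *structure* is a model of the full first-order theory $\mathrm{Th}(\mathcal B)$, with interpretations for the uninterpreted symbols. It is *standard* if that model is $\mathcal B$ itself. A sentence is *satisfiable* if it holds in a standard structure, which is the SMT-LIB meaning. It is *refutable* if it holds in no structure. Equivalently, its negation has a first-order proof from $\mathrm{Th}(\mathcal B)$.

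## 4 Frontend: Compilation to Oracle Programs

### 4.1 Oracle Programs

Let $O:D\to D$ be an uninterpreted symbol, the *oracle*. Commands are

$$c ::= t\mid\mathsf{call}(t)\mid\mathsf{let}\ y=c\ \mathsf{in}\ c\mid\mathsf{if}\ \varphi\ \mathsf{then}\ c\ \mathsf{else}\ c,$$

where $t$ is a term of sort $D$ and $\varphi$ a formula, both quantifier-free over $\mathcal B$ and $O$. An *oracle program* consists of a command with one free variable $x$, its *body*, and two distinct closed constructor terms $r_0,r_1$, its *roots*. The command $\mathsf{call}(t)$ invokes the body recursively.

Fix a structure and a partial function $g$ on its sort $D$. The *run at $d$ against $g$* executes the body with $x=d$ and answers each call using $g$. It *blocks* at the first call outside the domain of $g$. Let $\mathrm{calls}_g(d)$ be the finite sequence of call arguments that the run issues, including a blocking one. Let $\Gamma(g)(d)$ be the result of the run, undefined if it blocks.

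Two partial functions *agree* at a point if they are both undefined there, or both defined and equal. The definitions immediately give:

> **Locality.** If $g$ and $g'$ agree on $\mathrm{calls}_g(d)$, then the runs at $d$ against $g$ and $g'$ are identical.

Hence $\Gamma$ is monotone and preserves unions of increasing sequences. Its least fixed point $\mu=\bigcup_j\Gamma^j(\emptyset)$ is the call-by-value semantics of the program.

Let $\mathrm{Reach}(g)$ be the least set that contains the roots and is closed under $\mathrm{calls}_g$. Put $\mathsf{tt}=\langle1,1\rangle$ and $\mathsf{ff}=\langle1,0\rangle$. An oracle over $\mathcal B$ is a *solution* if $\mu(r_0)=\mathsf{tt}$ while $\mu(r_1)$ is undefined or different from $\mathsf{tt}$. Its *cost* is $|\mathrm{Reach}(\mu)|$, the number of distinct calls made.

By induction on $j$, only finitely many calls are reachable from a point in the domain of $\Gamma^j(\emptyset)$. So the cost of a solution is finite whenever $\mu(r_1)$ is defined.

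**Abbreviations.** A call $p(\vec t)$ to a named procedure stands for $\mathsf{call}(\langle\#p,\vec t\rangle)$, and the body dispatches on the number $\#p$. A command used inside a term or test is first bound by $\mathsf{let}$. A command used as a test is compared with $\mathsf{tt}$, and a formula used as a command returns $\mathsf{tt}$ or $\mathsf{ff}$. Finally, $c\ \mathsf{and}\ c'$ means $\mathsf{if}\ c\ \mathsf{then}\ c'\ \mathsf{else}\ \mathsf{ff}$. With integers, pairs and recursion, this language computes every partial computable function on $D$.

### 4.2 Values and Expressions

We code source results injectively in $D$:

| Source result | Code $\ulcorner\cdot\urcorner$ |
|---|---|
| $\mathsf{err}$ | $\langle\rangle$, also written $\mathsf{err}$ |
| $\mathsf{nil}$, $\mathsf{true}$, $\mathsf{false}$ | $\langle0\rangle$, $\mathsf{tt}$, $\mathsf{ff}$ |
| natural $a$ | $\langle2,a\rangle$ |
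| rational $a/b$ in lowest terms | $\langle3,a,b\rangle$ |
| string with character codes $a_1,\dots,a_r$ | $\langle4,a_1,\dots,a_r\rangle$ |
| list $[v_1,\dots,v_r]$ | $\langle5,\ulcorner v_1\urcorner,\dots,\ulcorner v_r\urcorner\rangle$ |
| constructor term $C(v_1,\dots,v_r)$ | $\langle\#C,\ulcorner v_1\urcorner,\dots,\ulcorner v_r\urcorner\rangle$, with $\#C\ge6$ |

For each type $\tau$ that we need, a procedure $\mathit{is}_\tau$ decides whether its argument codes a value of type $\tau$. It checks the tag and the shape, and then the integer entries, list elements or constructor fields. Coprimality is checked by Euclid's algorithm. The procedure $\mathit{is}_{\mathsf{Val}}$ dispatches on the tag, and the test for a type that mentions an undeclared ADT returns $\mathsf{ff}$.

Apart from that dispatch and Euclid's algorithm, these procedures recurse only on proper subterms. They therefore terminate on all of $D$, even for ADTs that have no values. Their total size is linear in the size of the problem.

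Each operation $o$ has a terminating command $\hat o$ that computes it on codes. For literals, list formation, constructors, testers and type tests, $\hat o$ is built directly from tuples and the procedures $\mathit{is}_\tau$, in linear size. A built-in that a term can express, such as equality or addition of naturals, is inlined. The other built-ins use a fixed library of procedures.

Expressions compile as follows:

$$
\begin{aligned}
\mathcal C(x)&=x,\\
\mathcal C(o(\vec e))&=\mathsf{let}\ \vec y=\mathcal C(\vec e)\ \mathsf{in}\ \hat o(\vec y),\\
\mathcal C(f(\vec e))&=\mathsf{let}\ \vec y=\mathcal C(\vec e)\ \mathsf{in}\ f(\vec y),\\
\mathcal C(e_0\,?\,e_1:e_2)&=\mathsf{let}\ y=\mathcal C(e_0)\ \mathsf{in}\ \mathsf{if}\ y=\mathsf{tt}\ \mathsf{then}\ \mathcal C(e_1)\\
&\qquad\mathsf{else\ if}\ y=\mathsf{ff}\ \mathsf{then}\ \mathcal C(e_2)\ \mathsf{else}\ \mathsf{err}.
\end{aligned}
$$

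A match on $\delta$ evaluates its scrutinee, applies $\mathit{is}_\delta$, and tries the patterns in order by comparing tags. It binds the variables of the first matching pattern and runs that branch. If the type test fails or no pattern applies, it returns $\mathsf{err}$.

For an undeclared function or a wrong arity, $f(\vec y)$ is replaced by $\mathsf{err}$. Otherwise the procedure $f(\vec x)$ is

$$
\begin{aligned}
&\mathsf{if}\ \big(\mathit{is}_{\tau_1}(x_1)\ \mathsf{and}\cdots\mathsf{and}\ \mathit{is}_{\tau_r}(x_r)\ \mathsf{and}\ \mathcal C(\mathit{pre}_f)=\mathsf{tt}\big)\\
&\mathsf{then}\ \big(\mathsf{let}\ y=\mathcal C(e_f)\ \mathsf{in}\ \mathsf{if}\ \mathit{is}_\tau(y)\ \mathsf{then}\ y\ \mathsf{else}\ \mathsf{err}\big)\ \mathsf{else}\ \mathsf{err}.
\end{aligned}
$$

An environment *represents* $\theta$ if it binds each relevant variable $x$ to $\ulcorner\theta(x)\urcorner$, or to $\mathsf{err}$ when $\theta(x)$ is undefined.

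**Lemma 4.1 (Expression Compilation).** *In an environment that represents $\theta$, the command $\mathcal C(e)$ terminates if and only if $e$ terminates under $\theta$. It then returns $\ulcorner[\![e]\!]_\theta\urcorner$.*

*Proof.* Compare each clause with Sec. 3.1. As long as the earlier subevaluations have given corresponding results, both sides start the same next subevaluation, in corresponding environments. When none remains, they return corresponding results. The only additional work is done by $\hat o$ and $\mathit{is}_\tau$, which terminate. Induction on a finite source evaluation gives one direction, and induction on a finite execution of the command gives the other. ∎

### 4.3 Assertions and States

An assertion is checked at a *position* $u\in D$, which names a node of its derivation. Write $u0=\mathsf{pair}(0,u)$ and $u1=\mathsf{pair}(1,u)$. The oracle entry $O\langle1,u\rangle$ holds the choice made at $u$, and $O\langle2,a\rangle$ holds the owner of address $a$.

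$$
\begin{aligned}
\mathcal A(e,u)&=(\mathcal C(e)=\mathsf{tt}),\\
\mathcal A(\mathsf{emp},u)=\mathcal A(\mathsf{True},u)&=\mathsf{tt},\\
\mathcal A(e\mapsto e',u)&=\mathsf{let}\ a=\mathcal C(e),\ b=\mathcal C(e')\ \mathsf{in}\\
&\qquad \mathit{is}_{\mathsf{Nat}}(a)\ \mathsf{and}\ b\ne\mathsf{err}\ \mathsf{and}\ O\langle2,a\rangle=u,\\
\mathcal A(P*Q,u)&=\mathcal A(P,u0)\ \mathsf{and}\ \mathcal A(Q,u1),\\
\mathcal A(P\vee Q,u)&=\mathsf{if}\ O\langle1,u\rangle=\mathsf{tt}\ \mathsf{then}\ \mathcal A(P,u0)\ \mathsf{else}\ \mathcal A(Q,u0),\\
\mathcal A(\exists y.P,u)&=\mathsf{let}\ y=O\langle1,u\rangle\ \mathsf{in}\ \mathit{is}_{\mathsf{Val}}(y)\ \mathsf{and}\ \mathcal A(P,u0),\\
\mathcal A(p(\vec e),u)&=\mathsf{let}\ \vec y=\mathcal C(\vec e)\ \mathsf{in}\ \big(\textstyle\bigwedge_i y_i\ne\mathsf{err}\big)\ \mathsf{and}\ p(u0,\vec y).
\end{aligned}
$$

For a definition $p(\vec x)=P$, the procedure $p(u,\vec x)$ is $\mathcal A(P,u)$. An undeclared predicate or a wrong arity gives $\mathsf{ff}$.

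Let $x_1,\dots,x_s$ be the free variables of $\sigma$ and $e$, including those of $T$. An oracle determines an interpretation $\theta_O$: set $\theta_O(x_j)=v$ if $O\langle0,j\rangle=\ulcorner v\urcorner$ for a value $v$, and leave $x_j$ undefined otherwise.

The two roots invoke procedures without parameters. Each first binds every $x_j$ to $O\langle0,j\rangle$ if $\mathit{is}_{\mathsf{Val}}$ accepts that entry, and to $\mathsf{err}$ otherwise. Then $r_0$ runs $\mathcal A(P_\sigma,0)$, and $r_1$ runs $\mathcal C(e)$.

**Theorem 4.2 (Compilation Correctness).** *A problem of size $n$ compiles in polynomial time to an oracle program of size $O(n)$. On the variables $x_1,\dots,x_s$, its counter-models are exactly the interpretations $\theta_O$ for solutions $O$. A solution has finite cost if $e$ terminates under $\theta_O$.*

*Proof.* Each clause adds an amount of syntax linear in the arity of its node and duplicates no command. This gives the bounds. By Lemma 4.1, $\mu(r_1)$ is the code of $[\![e]\!]_{\theta_O}$, and is undefined exactly when $e$ diverges. This gives the last claim. It remains to relate $r_0$ to the admitted interpretations.

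Suppose that $\mu(r_0)=\mathsf{tt}$. The executions of commands $\mathcal A(P,u)$ form a finite tree. Every node returns $\mathsf{tt}$, because a failing child makes its parent fail. Distinct nodes have distinct positions. A points-to node at position $u$ with address $a$ has checked that $O\langle2,a\rangle=u$, so distinct points-to nodes have distinct addresses.

Assign to each node the heap formed by the points-to nodes in its subtree. By induction from the leaves, using Lemma 4.1, that heap satisfies the node's assertion under the interpretation that the node's environment represents. At a $*$ node, the two heaps are disjoint because the addresses are distinct. Thus $\sigma$ admits $\theta_O$.

Conversely, suppose that $\sigma$ admits $\theta$. Take a finite derivation of $\theta,h\models P_\sigma$ and label its nodes with positions as $\mathcal A$ does. The heap of each premise is contained in the heap of its conclusion. Two distinct points-to leaves lie on different sides of some $*$ node, so their addresses differ.

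We may therefore define $O\langle2,a\rangle$ to be the position of the unique points-to leaf whose address has code $a$, when there is one. Let $O\langle1,u\rangle$ record the disjunct or witness chosen at $u$. Let $O\langle0,j\rangle$ be $\ulcorner\theta(x_j)\urcorner$, or $\mathsf{err}$ if $\theta(x_j)$ is undefined. The other entries are arbitrary. Then $\theta_O$ coincides with $\theta$ on $x_1,\dots,x_s$. By induction on the derivation and Lemma 4.1, the command at every node returns $\mathsf{tt}$. So $\mu(r_0)=\mathsf{tt}$. ∎

## 5 Backend: SMT-LIB Encoding

Secs. 5.1–5.4 concern an arbitrary oracle program. Secs. 5.5 and 5.6 return to CSE.

### 5.1 Encoding One Call

We declare three uninterpreted symbols. The predicate $H:D\to\mathsf{Bool}$ says that a call returns, $F:D\to D$ gives its result, and $\rho:D\to\mathsf{Int}$ gives its rank. In a structure $M$, let $g_M$ be the restriction of $F$ to the points where $H$ holds.

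Given a command $c$ and an entry condition $\alpha$, the translation $\mathrm{tr}(c,\alpha)=(V,\beta,L)$ yields a result term $V$, an exit condition $\beta$, and a list $L$ of guarded calls:

$$
\begin{aligned}
\mathrm{tr}(t,\alpha)&=(t,\ \alpha,\ [\,]),\\
\mathrm{tr}(\mathsf{call}(t),\alpha)&=(F(t),\ \alpha\wedge H(t),\ [(\alpha,t)]),\\
\mathrm{tr}(\mathsf{let}\ y=c_1\ \mathsf{in}\ c_2,\alpha)&=(V_2,\ \beta_2,\ L_1L_2),\\
\mathrm{tr}(\mathsf{if}\ \varphi\ \mathsf{then}\ c_1\ \mathsf{else}\ c_2,\alpha)&=(\mathsf{ite}(\varphi,V_1,V_2),\ \beta_1\vee\beta_2,\ L_1L_2).
\end{aligned}
$$

For $\mathsf{let}$, the triples $(V_i,\beta_i,L_i)$ are $\mathrm{tr}(c_1,\alpha)$ and $\mathrm{tr}(c_2[V_1/y],\beta_1)$. For $\mathsf{if}$, they are $\mathrm{tr}(c_1,\alpha\wedge\varphi)$ and $\mathrm{tr}(c_2,\alpha\wedge\neg\varphi)$. With sharing, the output has linear size.

From now on, let $(V,\beta,[(a_1,t_1),\dots,(a_m,t_m)])$ be the translation of the body with entry condition true.

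**Lemma 5.1 (Symbolic Runs).** *In any structure $M$, at $x=d$, the terms $t_j$ whose guards $a_j$ hold list $\mathrm{calls}_{g_M}(d)$ in order. The condition $\beta$ holds exactly when $\Gamma(g_M)(d)$ is defined, and $V$ is then its value.*

*Proof.* We prove two claims for all commands, by induction on the number of command constructors. If $\alpha$ is false, then the exit condition and all guards are false. If $\alpha$ is true, then the statement holds for the run of the command against $g_M$.

Terms and calls are immediate. For $\mathsf{let}$, if $\alpha$ is false or $c_1$ blocks, then $\beta_1$ is false and the first claim applies to $c_2[V_1/y]$. Otherwise $V_1$ is the result of $c_1$, and the second claim applies. For $\mathsf{if}$, the selected branch has an entry condition equivalent to $\alpha$, and the other branch has a false one. ∎

The following formula combines the domain equation, guarded recursion equation and decreasing measure used for partial functions by Greve and Slind [6]:

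$$
\mathit{Step}(x)\ \equiv\ 0\le\rho(x)\ \wedge\ (H(x)\leftrightarrow\beta)\ \wedge\ \Big(H(x)\to F(x)=V\wedge\bigwedge_j\big(a_j\to\rho(t_j)<\rho(x)\big)\Big).
$$

By Lemma 5.1, $\mathit{Step}(d)$ says three things. The rank of $d$ is non-negative. The functions $g_M$ and $\Gamma(g_M)$ agree at $d$. If $H(d)$ holds, every callee of $d$ has smaller rank.

The goal and the *guarded axioms* are

$$
\begin{aligned}
\mathit{Goal}&\equiv H(r_0)\wedge F(r_0)=\mathsf{tt}\wedge\neg\big(H(r_1)\wedge F(r_1)=\mathsf{tt}\big),\\
\mathit{Ax}&\equiv\mathit{Goal}\wedge\forall x.\ \mathit{Step}(x).
\end{aligned}
$$

### 5.2 Closed Sets of Calls

A set $S$ of elements of sort $D$ is *closed* in $M$ if every $d\in S$ satisfies $\mathit{Step}(d)$ and $\mathrm{calls}_{g_M}(d)\subseteq S$.

**Lemma 5.2 (Agreement).** *If $M$ is standard and $S$ is closed in $M$, then $g_M$ and $\mu$ agree on $S$.*

*Proof.* We first show that $d\in S$ and $H(d)$ imply $\mu(d)=F(d)$, by induction on the natural number $\rho(d)$. The run at $d$ against $g_M$ does not block, so its callees satisfy $H$. They also lie in $S$ and have smaller rank. Hence $g_M$ and $\mu$ agree on them, and locality gives

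$$\mu(d)=\Gamma(\mu)(d)=\Gamma(g_M)(d)=F(d).$$

We next show, by induction on $j$, that $H$ holds on $S\cap\mathrm{dom}\,\Gamma^j(\emptyset)$. The case $j=0$ is empty. Let $g=\Gamma^j(\emptyset)$ and $d\in S\cap\mathrm{dom}\,\Gamma(g)$, and compare the runs at $d$ against $g$ and $g_M$.

While the two runs have received the same answers, they issue the same next call $d'$. This call lies in $S$ by closure, and in $\mathrm{dom}\,g$ because the first run does not block. The induction hypothesis gives $H(d')$, and the first part gives $F(d')=\mu(d')=g(d')$. So the runs are identical. The run against $g_M$ therefore does not block, and $\mathit{Step}(d)$ gives $H(d)$. ∎

The next lemma takes the place of TLG's Model Existence lemma, which requires validity. It holds for every program, and also in non-standard structures.

**Lemma 5.3 (Model Extension).** *Let $S$ be closed in a structure $M$. Then $H$, $F$ and $\rho$ can be changed outside $S$ so that $\forall x.\ \mathit{Step}(x)$ holds.*

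*Proof.* Suppose that $g$ agrees with $g_M$ on $S$, and let $d\in S$. By closure and locality, the runs at $d$ against $g$ and $g_M$ are identical. By $\mathit{Step}(d)$, the function $\Gamma(g)$ then agrees with $g_M$ at $d$. So $\Gamma$ preserves agreement with $g_M$ on $S$.

Let $g_0$ be the restriction of $g_M$ to $S$, and put $g_{j+1}=\Gamma(g_j)$. Every $g_j$ agrees with $g_M$ on $S$. Since $\mathrm{dom}\,g_0\subseteq S$, we have $g_0\subseteq g_1$, and monotonicity makes the sequence increasing. Its union $g$ is a fixed point of $\Gamma$ that agrees with $g_M$ on $S$. Outside $S$, let $H$ hold exactly on $\mathrm{dom}\,g$, and let $F=g$ there.

Keep the ranks on $S$, which include all ranks on $\mathrm{dom}\,g_0$. We assign the remaining ranks on $\mathrm{dom}\,g$ by induction on $j$. A point $d\in\mathrm{dom}\,g_{j+1}\setminus\mathrm{dom}\,g_j$ lies outside $S$, and

$$\mathrm{calls}_g(d)=\mathrm{calls}_{g_j}(d)\subseteq\mathrm{dom}\,g_j.$$

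Let $\rho(d)$ be one more than the maximum of $0$ and the ranks of these finitely many callees. This maximum exists in any structure. Give rank $0$ to all points outside $S\cup\mathrm{dom}\,g$.

Outside $S$, the formula $\mathit{Step}$ now holds by construction. At a point of $S$, the run and all the values that $\mathit{Step}$ depends on are unchanged. ∎

### 5.3 The Call Queue

We declare three more symbols. The function $q:\mathsf{Int}\to D$ lists the queue, $\mathit{pos}:D\to\mathsf{Int}$ gives the index of an entry, and $\mathit{len}:\mathsf{Int}\to\mathsf{Int}$ gives the length of the queue before each round. Put

$$\mathit{Init}\equiv\mathit{Goal}\wedge\mathit{len}(0)=2\wedge\bigwedge_{b\in\{0,1\}}\big(q(b)=r_b\wedge\mathit{pos}(r_b)=b\big).$$

For row $i$, substitute $q(i)$ for $x$ in every $a_j$ and $t_j$, and define the running lengths

$$\ell_0=\mathit{len}(i),\qquad \ell_j=\mathsf{ite}\big(a_j\wedge\mathit{pos}(t_j)=\ell_{j-1},\ \ell_{j-1}+1,\ \ell_{j-1}\big).$$

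Then

$$
\begin{aligned}
\mathit{Push}(i)&\equiv\mathit{len}(i+1)=\ell_m\wedge\bigwedge_j\big(a_j\to0\le\mathit{pos}(t_j)\le\ell_{j-1}\wedge q(\mathit{pos}(t_j))=t_j\big),\\
\mathit{Row}(i)&\equiv\mathsf{ite}\big(i<\mathit{len}(i),\ \mathit{Step}(q(i))\wedge\mathit{Push}(i),\ \mathit{len}(i+1)=\mathit{len}(i)\big).
\end{aligned}
$$

Both $\mathit{Init}$ and $\mathit{Row}(i)$ are quantifier-free, and their size is linear in that of the program.

To describe what they enforce, define finite lists $W_0,W_1,\dots$ in a structure $M$. Start with $W_0=(r_0,r_1)$. If $i<|W_i|$, round $i$ is *live*. In that case, take the entry $d$ of $W_i$ at index $i$, go through $\mathrm{calls}_{g_M}(d)$ in order, and append each element not yet present, obtaining $W_{i+1}$. Otherwise $W_{i+1}=W_i$.

Let $d_0,d_1,\dots$ be the limit of these lists. If round $i$ is not live, no later round is, and the limit has at most $i$ entries. So round $i$ is live exactly when $d_i$ exists. Every entry is therefore processed, and the limit lists $\mathrm{Reach}(g_M)$ without repetition. In particular,

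$$|W_k|\le k\iff|\mathrm{Reach}(g_M)|\le k.\tag{1}$$

**Lemma 5.4 (Queue Correctness).** *Let $M$ be any structure.*

1. *If $M$ satisfies $\mathit{Init}$ and $\mathit{Row}(0),\dots,\mathit{Row}(k-1)$, then $\mathit{len}(k)=|W_k|$, and $\mathit{Step}(d_i)$ holds for every $i<k$ for which $d_i$ exists.*
2. *If $M$ satisfies $\mathit{Ax}$, then $q$, $\mathit{pos}$ and $\mathit{len}$ can be interpreted so that $\mathit{Init}$ holds and $\mathit{Row}(i)$ holds for all $i\in\mathbb N$.*

*Proof.* Call a list *recorded* if $q(p)=d$ and $\mathit{pos}(d)=p$ whenever $d$ is its entry at index $p$.

For part 1, we show by induction on $i\le k$ that $W_i$ is recorded and $\mathit{len}(i)=|W_i|$. The formula $\mathit{Init}$ gives the base case. A round that is not live changes nothing. In a live round, $q(i)=d_i$, so $\mathit{Step}(d_i)$ and $\mathit{Push}(i)$ hold.

By Lemma 5.1, the round processes those $t_j$ whose guards hold. Suppose that, before index $j$, the current list is recorded and has length $\ell_{j-1}$. There are three cases.

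- If $a_j$ is false, the list is unchanged and $\ell_j=\ell_{j-1}$.
- If $a_j$ holds and $t_j$ is in the list, then $\mathit{pos}(t_j)<\ell_{j-1}$. Again nothing changes.
- If $a_j$ holds and $t_j$ is new, then $\mathit{pos}(t_j)$ is one of $0,\dots,\ell_{j-1}$. This is so even in a non-standard structure, since $\ell_{j-1}$ is a standard number. The equation $q(\mathit{pos}(t_j))=t_j$ excludes every index already in use. Hence $\mathit{pos}(t_j)=\ell_{j-1}$, and the extended list is recorded and has length $\ell_j$.

After index $m$, the list is $W_{i+1}$ and $\mathit{len}(i+1)=\ell_m=|W_{i+1}|$.

For part 2, set $q(i)=d_i$ and $\mathit{pos}(d_i)=i$ whenever $d_i$ exists, and set $\mathit{len}(i)=|W_i|$ for $i\in\mathbb N$. Choose all other values arbitrarily. In each of the three cases, $\ell_j$ is then the current length and the $j$-th conjunct of $\mathit{Push}(i)$ holds. The sentence $\mathit{Ax}$ supplies $\mathit{Goal}$ and $\mathit{Step}$. ∎

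### 5.4 Correctness of the Encoding

The full query and its stages are

$$\Phi_\infty\equiv\mathit{Init}\wedge\forall i.\,\big(i\ge0\to\mathit{Row}(i)\big),\qquad\Phi_k\equiv\mathit{Init}\wedge\bigwedge_{i=0}^{k-1}\mathit{Row}(i).$$

**Theorem 5.5 (Encoding Correctness).** *For every oracle program:*

1. *$\Phi_\infty$ is satisfiable if and only if the program has a solution.*
2. *$\Phi_k\wedge\mathit{len}(k)\le k$ is satisfiable if and only if the program has a solution of cost at most $k$.*
3. *Some $\Phi_k$ is unsatisfiable if and only if $\mathit{Ax}$ is refutable.*

*Proof.* *From models to solutions.* Let $M$ be a standard model of $\Phi_\infty$, and put $S=\mathrm{Reach}(g_M)$. By Lemma 5.4(1), $S$ is closed. By Lemma 5.2, $g_M$ and $\mu$ agree on $S$, which contains the roots. Hence $\mathit{Goal}$ says that the oracle of $M$ is a solution.

Now let $M$ be a standard model of $\Phi_k\wedge\mathit{len}(k)\le k$. Lemma 5.4(1) and equation (1) give $|S|\le k$. Every element of $S$ is thus some $d_i$ with $i<k$, so $S$ is closed and the oracle is a solution as before. By locality, $\mathrm{Reach}(\mu)=S$, so its cost is at most $k$.

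*From solutions to models.* Given a solution, apply Lemma 5.3 over $\mathcal B$ with $S=\emptyset$. In the resulting structure all of $D$ is closed, so $g_M=\mu$ by Lemma 5.2. Hence $\mathit{Ax}$ holds, and Lemma 5.4(2) gives a model of $\Phi_\infty$. If the cost is at most $k$, then this model satisfies $\mathit{len}(k)\le k$, by Lemma 5.4(1) and equation (1). This proves parts 1 and 2.

*Refutations.* Suppose that every $\Phi_k$ is satisfiable. By compactness, some structure $M$, possibly non-standard, satisfies $\mathit{Init}$ and $\mathit{Row}(i)$ for every $i\in\mathbb N$. By Lemma 5.4(1), $\mathrm{Reach}(g_M)$ is closed. Lemma 5.3 makes $\mathit{Step}$ true everywhere without changing $H$ or $F$ at the roots. The result satisfies $\mathit{Ax}$, so $\mathit{Ax}$ is not refutable.

Conversely, suppose that a structure $M$ satisfies $\mathit{Ax}$, and fix $k$. By Lemma 5.4(2), we may assume that $M$ satisfies $\Phi_k$. Apply Ackermann's reduction to $\Phi_k$: replace each application of an uninterpreted symbol by a fresh variable, and require equal results for applications of the same symbol to equal arguments. The existential closure of the resulting formula is a sentence in the language of $\mathcal B$. It holds in $M$, and hence in $\mathcal B$, because $M$ satisfies $\mathrm{Th}(\mathcal B)$. Its witnesses in $\mathcal B$ give finite tables for the uninterpreted symbols, and any total extensions of these tables satisfy $\Phi_k$. ∎

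### 5.5 State Satisfiability and Entailment

Compile a problem $(\sigma,e)$ by Theorem 4.2 and form the queries above. For $k\ge1$, define

$$
\mathrm{check}_k(\sigma,e)=
\begin{cases}
\mathsf{unsat}&\text{if }\Phi_k\text{ is unsatisfiable},\\
\mathsf{sat}&\text{if }\Phi_k\wedge\mathit{len}(k)\le k\text{ is satisfiable},\\
\mathsf{unknown}&\text{otherwise}.
\end{cases}
$$

Both conditions are decidable. The state check is $\mathrm{isSat}_k(\sigma)=\mathrm{check}_k(\sigma,\mathsf{false})$, and it is the same in OX and UX mode. We can now state our main result.

**Theorem 5.6 (State Check Soundness and Completeness).** *Consider a problem $(\sigma,e)$ of size $n$, over linear memory, with arbitrary ADTs and logical functions and with implication-free predicate bodies. The query $\Phi_\infty$ has size $O(n)$ and one quantified variable. The queries of $\mathrm{check}_k$ are quantifier-free and have size $O(kn)$. Moreover:*

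- **(Exactness)** *$\sigma\models e$ if and only if $\Phi_\infty$ is unsatisfiable.*
- **(OX)** *If $\mathrm{SAT}(\sigma)$, then $\mathrm{isSat}_k(\sigma)$ is never $\mathsf{unsat}$. The least cost $N$ of a solution for $(\sigma,\mathsf{false})$ is finite, and $\mathrm{isSat}_k(\sigma)=\mathsf{sat}$ exactly when $k\ge N$.*
- **(UX)** *If $\mathrm{isSat}_k(\sigma)=\mathsf{sat}$, then $\mathrm{SAT}(\sigma)$.*
- **(Entailment)** *If $\mathrm{check}_k(\sigma,e)$ is $\mathsf{unsat}$, then $\sigma\models e$. If it is $\mathsf{sat}$, then $\sigma\not\models e$. It is $\mathsf{sat}$ for all large $k$ whenever $e$ terminates under some counter-model.*
- **(Refutation)** *$\mathrm{check}_k(\sigma,e)=\mathsf{unsat}$ for some $k$ if and only if the guarded axioms $\mathit{Ax}$ are refutable.*

*Proof.* The sizes follow from Theorem 4.2 and the linear size of $\mathit{Init}$ and $\mathit{Row}$. Exactness combines Theorem 4.2 with Theorem 5.5(1). Since $\Phi_\infty$ implies every $\Phi_k$, an $\mathsf{unsat}$ answer implies $\sigma\models e$.

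By Theorem 5.5(2), the answer is $\mathsf{sat}$ exactly when there is a solution of cost at most $k$. By Theorem 4.2, such a solution yields a counter-model, and a counter-model under which $e$ terminates yields a solution of finite cost. This proves Entailment. Taking $e=\mathsf{false}$, which always terminates, gives OX and UX. Refutation is Theorem 5.5(3). ∎

For TLG's expression check, take the state that has only a path condition and a typing environment. Theorem 5.6 then gives both clauses displayed in Sec. 1 without their three assumptions. On a satisfiable input, it also replaces $\mathsf{unknown}$ by $\mathsf{sat}$ at a finite stage.

*Other memory models.* TLG require a memory model to supply an expression that is true under $\theta$ exactly when the symbolic memory has a model under $\theta$. If we use that expression in $P_\sigma$ in place of the cells, and count it in $n$, then Theorem 5.6 holds for all states without folded predicates. Folded predicates outside our scope can be dropped, as in [1], provided that $\mathsf{sat}$ is then reported as $\mathsf{unknown}$. Dropping them only enlarges the set of admitted interpretations, so $\mathsf{unsat}$ answers remain sound.

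### 5.6 Checking Logical Function Contexts

Because the backend does not assume validity, it can be asked about validity. For a function $f(\vec x:\vec\tau):\tau$, let $\sigma_f$ be the otherwise empty state with typing environment $\vec x:\vec\tau$ and path condition $\mathsf{true}$. Put

$$G_f\ =\ (\mathit{pre}_f\in\mathsf{Bool})\ ?\ \big(\mathit{pre}_f\ ?\ (e_f\in\tau):\mathsf{true}\big):\mathsf{true}.$$

**Theorem 5.7 (Context Validity).** *A context is valid if and only if, for each of its functions $f$, the query $\Phi_\infty$ for $(\sigma_f,G_f)$ is unsatisfiable. If a body returns an error or an ill-typed value on well-typed arguments that satisfy its precondition, then $\mathrm{check}_k(\sigma_f,G_f)=\mathsf{sat}$ for all large $k$.*

*Proof.* Fix well-typed arguments. If $\mathit{pre}_f$ diverges, so does $G_f$. If it terminates with a result other than $\mathsf{true}$, then $G_f$ is true. If it returns $\mathsf{true}$, then $G_f$ is true exactly when $e_f$ returns a value in $\tau$. So $\sigma_f\models G_f$ is the validity condition for $f$, and Exactness gives the first claim. In the situation of the second claim, $G_f$ terminates with $\mathsf{false}$, and the Entailment clause applies. ∎

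TLG point out a circularity in checking validity: showing that a body does not error may need a lemma, whose measure is itself a logical function. Our queries can also need induction, but the induction steps can be checked before anything is known about the context.

For example, let $f$ have one parameter $x$, of ADT type $\delta$. By structural induction, $\sigma_f\models G_f$ is equivalent to one entailment for each constructor $C(\vec\tau')$ of $\delta$. This entailment has typing environment $\vec y:\vec\tau'$, path condition $\bigwedge_{\tau'_i=\delta}G_f[y_i/x]$, and conclusion $G_f[C(\vec y)/x]$. Theorem 5.6 applies to it even though it mentions the unvalidated function $f$.

## 6 Theoretical Evaluation

We now compare the queue with ordinary unfolding, and then ask how far Theorem 5.6 could be strengthened.

### 6.1 Query Size

Ordinary unfolding instantiates a definition at *call terms*. These are the terms obtained from the roots by repeated substitution into the call arguments $t_j$.

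**Theorem 6.1 (Exponential Separation).** *For each $h\ge1$ there is an oracle program, with a body independent of $h$, for which $\Phi_{h+2}$ is unsatisfiable, while $\mathit{Goal}$ together with any set of fewer than $2^h$ instances of $\mathit{Step}$ at call terms is satisfiable.*

*Proof.* Read the argument as $\langle j,a\rangle$ using the guarded selectors, and take the body

$$\mathsf{if}\ j\le0\ \mathsf{then}\ \mathsf{ff}\ \mathsf{else\ if}\ O(a)=\mathsf{tt}\ \mathsf{then}\ \mathsf{call}\langle j-1,2a\rangle\ \mathsf{else}\ \mathsf{call}\langle j-1,2a+1\rangle.$$

Let $r_0=\langle h,1\rangle$ and $r_1=\langle0,0\rangle$. There is no solution, since every call returns $\mathsf{ff}$. In every standard structure, $\mathrm{Reach}(g_M)$ has $h+2$ elements. By Lemma 5.4(1) and equation (1), a model of $\Phi_{h+2}$ would satisfy $\mathit{len}(h+2)\le h+2$, contradicting Theorem 5.5(2).

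The call terms contain no uninterpreted symbols, so their values are fixed. Fewer than $2^h$ of them must miss some leaf $z=\langle0,a\rangle$ with $2^h\le a<2^{h+1}$. Choose an oracle that leads from $r_0$ to $z$. This oracle is a solution of the program altered to return $\mathsf{tt}$ at $z$. As in the proof of Theorem 5.5, the altered axioms have a standard model. That model satisfies $\mathit{Goal}$, and satisfies the original $\mathit{Step}$ at every point except $z$. ∎

### 6.2 Limits

An assertion $P\Rightarrow Q$ holds of a heap if $P$ fails or $Q$ holds of that heap. Call predicate definitions *monotone* if their bodies are monotone in the interpretation of the predicates, so that they have a least fixed point.

We use four standard facts [10]:

- Totality of Turing machines is $\Pi^0_2$-complete.
- Well-foundedness of primitive recursive trees is $\Pi^1_1$-complete, and so is not $\Sigma^1_1$.
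- The set of true sentences of first-order arithmetic is $\Sigma^1_1$.
- Every $\Sigma^1_1$ set has an oracle machine such that $z$ is in the set exactly when the machine diverges on $z$ for some oracle $\mathbb N\to\mathbb N$.

**Theorem 6.2 (Limits).**

1. *The unsatisfiable expressions are not recursively enumerable. Neither the valid contexts nor the invalid ones are recursively enumerable.*
2. *If predicate bodies may contain implications, the satisfiable states are not recursively enumerable. This holds even with valid contexts and non-recursive predicates.*
3. *For monotone predicates with implications, no computable translation into the target logic preserves and reflects state satisfiability, whatever quantifiers it uses.*

*Proof.* Every primitive recursive function is defined by a valid context, using conditionals and the precondition $\mathsf{true}$. Given a Turing machine, define in this way a function $b(x,y)$ that says whether the machine halts on $x$ within $y$ steps.

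For part 1, add $s(x,y)=(b(x,y)\ ?\ 0:s(x,y+1))$, on naturals and with precondition $\mathsf{true}$. The expression $s(0,0)=0$ is unsatisfiable exactly when the machine diverges on $0$. The context is valid exactly when the machine is total.

For part 2, define

$$p()=(\exists y.\ b(0,y)*\mathsf{True})\Rightarrow\mathsf{false}.$$

The state containing only $p()$ is satisfiable exactly when the machine diverges on $0$.

For part 3, let $\mathit{child}$ be the child relation of a primitive recursive tree, and define

$$\mathit{wf}(x)=\big(\exists y.\ \mathit{child}(x,y)*(\mathit{wf}(y)\Rightarrow\mathsf{false})\big)\Rightarrow\mathsf{false}.$$

At any heap, the body says that $\mathit{wf}$ holds of every child of $x$ at that heap. It is monotone, and its least fixed point holds of the root exactly when the tree is well founded. Satisfiability in the target logic is $\Sigma^1_1$, since it asks for functions on the computable structure $\mathcal B$ that satisfy a first-order sentence. An exact translation would therefore make well-foundedness $\Sigma^1_1$. ∎

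Part 1 shows that the quantifier in $\Phi_\infty$ cannot be removed within the target logic, and that no sound check can refute every unsatisfiable state. With Theorem 5.7, it also shows that no sound check can detect every failed entailment. Parts 2 and 3 show that implications obstruct the OX and Exactness clauses of Theorem 5.6, respectively.

Exactness alone does extend to an intermediate class. Call definitions *stratified* if the predicates can be given levels such that each body mentions no predicate of a higher level, and its antecedents mention only predicates of lower levels. Such definitions are interpreted level by level.

**Theorem 6.3 (Stratified Implications).** *For stratified predicates over linear memory, and arbitrary ADTs and logical functions, one can compute a query of the form $\Phi_\infty$ that is unsatisfiable exactly when $\sigma\models e$.*

*Proof.* Values, interpretations and heaps are finite objects, and the graph of evaluation is recursively enumerable. By induction on levels, we compute a formula of first-order arithmetic that defines each predicate.

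At a given level, the antecedents mention only lower levels, so their satisfaction is arithmetical by induction on their syntax. Treat "the antecedent fails" as a side condition. The satisfaction rules then have finitely many premises each, and a predicate instance holds exactly when it has a finite derivation. This condition is again arithmetical.

Thus $\sigma\not\models e$ reduces computably to the truth of an arithmetic sentence $z$. Take the oracle machine for the $\Sigma^1_1$ set of true sentences. Build an oracle program whose first root returns $\mathsf{tt}$, and whose second root simulates the machine on $z$ and returns $\mathsf{tt}$ if it halts. The simulation answers the oracle query $j$ with the integer stored in $O(j)$, or with $0$ if $O(j)$ is not a non-negative integer. This program has a solution exactly when $z$ is true. Apply Theorem 5.5(1). ∎

This last translation is not syntax-directed, and we claim only exactness for it.

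## 7 Related Work

*CSE work.* The language, the checks and the OX and UX statements are those of TLG [1]. Their encoding is mechanised, uses native solver sorts, and has been evaluated on queries from Gillian. Ours treats lists, rationals and type tests by recursion, and it does not receive validity as a free fact. On valid contexts, their encoding may therefore refute queries for which ours needs an induction step.

*Partial function work.* Domain predicates are used by Bove and Capretta [4] and by Krauss [5]. Greve and Slind [6] derive a domain equation, a guarded recursion equation and a depth measure in a first-order logic, and $\mathit{Step}$ is a form of these. Ranks that exclude circular justifications are also the level rankings of answer set programming [11]. Lemma 5.2 is a local version of the familiar argument behind both.

*Model finding work.* The use of one query for refutations and one for models follows Suter et al. [2], who treat terminating functions. Reynolds et al. [3] restrict a definition to the arguments indexed by an auxiliary sort, which resembles our function $q$. Procedures for recursive programs and Horn clauses find terminating counterexamples without assuming termination [12, 13], and Le et al. [14] find models of inductive separation-logic predicates by unfolding. DAG inlining [15] shares procedure instances in non-recursive programs to avoid growth like that in Theorem 6.1. Semi-decidability of satisfiability is thus not new. Our contribution is a single linear-size formula that is exact, whose stages measure the number of distinct calls, and whose stages are also complete for first-order refutation.

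*Completeness work.* We take first-order provability as the standard for an unfolding procedure from Löding et al. [16] and Murali et al. [7]. Elad et al. [17] study fold/unfold reasoning for separation logic in a similar way. Murali et al. read definitions as total equations. We guard the equations by $H$, so a partial solution can always be completed, and Theorem 5.5(3) needs no acyclicity. That theorem concerns the guarded axioms and makes no claim about total equations. Proving completeness by extending partial models is the method of local theory extensions [18].

## 8 Conclusion

For linear memory and implication-free predicates, the satisfiability and entailment questions of CSE have an exact SMT encoding of linear size, with no validity, typing or well-foundedness assumption on the user's definitions. Its quantifier-free stages recognise every satisfiable state and find every first-order refutation from the guarded axioms. Validity of a context becomes a question that the backend can itself be asked. It remains to mechanise these proofs, and to combine the queue with TLG's native sorts and evaluate it in a tool.
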